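# A SHORT PROOF OF A CORRECTED BI–QU THEOREM ON SUFFICIENT DIMENSION REDUCTION FOR LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Bi and Qu (2015) assumes a convex loss and the linearity condition. It states that a unique minimizer of the population quadratic inference function lies in the central subspace, and that the sample minimizer converges to it almost surely. We give a short, self-contained proof of the first assertion, and of the second when the moment function is continuous and the estimator stays bounded. Convergence follows from writing the criterion as the residual mean square of a regression of the constant 1, and needs no uniform law of large numbers. A counterexample shows that the second assertion is false as printed, and that neither added condition can be dropped.

**Key words and phrases:** Central subspace, least squares, linearity condition, quadratic inference function, strong consistency.

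## 1. Introduction

Sufficient dimension reduction replaces many predictors by a few linear combinations that retain all of their information about a response. Classical methods include ordinary least squares (Li and Duan (1989)) and sliced inverse regression (Li (1991)); Cook (1998) gives a general account.

For longitudinal data, Li and Yin (2009) fit a separate regression at each time point. Bi and Qu (2015) bring in the within-subject correlation through the quadratic inference function (QIF; Qu, Lindsay, and Li (2000)). Their Theorem 1 assumes a convex loss, the linearity condition, a positive definite covariate variance, and a unique population minimizer. It concludes that this minimizer belongs to the central subspace and is the almost sure limit of the sample minimizer, even under a misspecified link.

The difficulty lies in the second conclusion. The sample QIF takes values in $[0,n]$, so it is not convex unless it is constant, and results on minimizers of convex processes (Hjort and Pollard (1993)) do not apply. The usual alternative goes through uniform laws of large numbers on a compact parameter set; see Hansen (1982) and, for the correctly specified QIF, Pilla and Loader (2005). On that route one proves uniform convergence of the moment vector and of the weight matrix, controls the inverse uniformly, and applies an argmin theorem to the continuous limit. Under misspecification one must also reconcile the uncentered sample weight with the centered population weight, as in Hansen and Lee (2021).

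We replace these steps by one observation. The QIF is a decreasing function of a residual mean square, and any fixed regression coefficient bounds a residual mean square from above. Finitely many scalar averages then exclude every competitor in a compact set, and a matrix inverse has to converge at only one point. The integrability that is needed follows from convexity.

The ingredients have earlier sources. Membership in the central subspace is obtained by the Jensen argument of Li and Duan (1989), and we claim no novelty for that step. The QIF is a continuously updated criterion (Hansen, Heaton, and Yaron (1996)), and its least squares form is the quadratic case of the representation in Newey and Smith (2004). Britten-Jones (1999) uses the same regression of a constant. The covering argument is due to Wald (1949), and Kitamura and Stutzer (1997) use an argument of this type for exponential tilting. Our contributions are the resulting short proof, the integrability bound, and the counterexamples. We have not seen the online supplement containing Bi and Qu's proof, so our comparison is with the route described above.

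We do not prove the convergence assertion verbatim, because it is false. We prove it for continuous moment functions and bounded sequences of estimators, which includes minimization over any compact set containing the population minimizer. Boundedness is necessary for convergence, so it cannot be replaced by a weaker condition.

Section 2 records two identities for the QIF, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 comments on the convexity assumption. The results of Section 3 are proved in the Appendix.

## 2. Quadratic Inference Function

Let $X$ be a $p\times T$ covariate matrix with finite mean and $Y$ a $T$-dimensional response. We observe $n$ independent copies of $(X,Y)$ and write $\mathrm E_n$ for the sample average. For each $b\in\mathbb R^p$, let $g_b=g(b;X,Y)$ be a $k$-dimensional moment vector. As the definition of the QIF requires, $g_b$ is square integrable and $W_b=\mathrm{Var}(g_b)$ is nonsingular. With $\nu_b=\mathrm E g_b$, the population and sample criteria are

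$$
Q(b)=\nu_b'W_b^{-1}\nu_b,\qquad \hat Q(b)=n(\mathrm E_ng_b)'(\mathrm E_ng_bg_b')^{-1}(\mathrm E_ng_b).
$$

A generalized inverse is used if the sample matrix is singular. We do not assume that $\nu_b=0$ for any $b$.

Since $\mathrm E g_bg_b'=W_b+\nu_b\nu_b'$, taking a trace gives the first identity,

$$
\mathrm E(g_b'W_b^{-1}g_b)=k+Q(b). \tag{2.1}
$$

For the second, regress the constant 1 on $g_b$ without an intercept. The normal equations $(W_b+\nu_b\nu_b')\lambda=\nu_b$ have the unique solution $\lambda_b=W_b^{-1}\nu_b/\{1+Q(b)\}$, and the residual mean square is $1-\lambda_b'\nu_b$. In the sample regression, the total sum of squares is $n$ and the explained sum of squares is $\hat Q(b)$. Hence

$$
\begin{aligned}
r(b)&:=\min_\lambda \mathrm E(1-\lambda'g_b)^2=\frac1{1+Q(b)},\\
\hat r(b)&:=\min_\lambda \mathrm E_n(1-\lambda'g_b)^2=1-\frac{\hat Q(b)}n .
\end{aligned} \tag{2.2}
$$

Minimizing either QIF thus amounts to maximizing the corresponding residual mean square.

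## 3. Sufficient Dimension Reduction for Longitudinal Data

Let $B=(\beta_1,\ldots,\beta_d)$ be a basis matrix of the central subspace $\mathcal S_{Y|X}$, so that $Y$ and $X$ are independent given $B'X$. We use three assumptions of Bi and Qu (2015), written out as follows.

**(C1) Linearity.** $\mathrm E(X\mid B'X)$ is linear in $\beta_1'X,\ldots,\beta_d'X$. That is, it equals $CB'X$ for a constant $p\times d$ matrix $C$, and it is zero if $d=0$.

**(C2) Convexity.** For all $b$, the loss $g_b'W_b^{-1}g_b$ equals $L(b'X,Y)$, where $L$ is convex in its first argument.

**(C3) Uniqueness.** $Q$ has a unique minimizer $\gamma$ in $\mathbb R^p$.

Their remaining assumption, that $\mathrm{Var}(X)$ is positive definite, is not needed.

### 3.1. Theoretical properties

**Theorem 1.** *Assume (C1)–(C3).*

*(a) The minimizer $\gamma$ belongs to $\mathcal S_{Y|X}$.*

*(b) Suppose also that $g_b$ is continuous in $b$. Then, with probability one, every bounded sequence $\hat\gamma_n$ satisfying $\hat Q(\hat\gamma_n)\le\hat Q(\gamma)$ converges to $\gamma$.*

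Under the conditions of (b), a minimizer of $\hat Q$ over any compact set containing $\gamma$ is strongly consistent. Such a minimizer exists because $\hat r$, as an infimum of continuous functions, is upper semicontinuous. A minimizer over all of $\mathbb R^p$ converges to $\gamma$ exactly when it stays bounded, up to a null event.

Bi and Qu obtain several directions by applying transformations $h_1,\ldots,h_s$ to the response. The moment vector $g(b;X,h_j(Y))$ is again a function of $(b,X,Y)$, so Theorem 1 applies to it directly.

**Corollary 1.** *Assume (C1), and let each $g(b;X,h_j(Y))$ satisfy (C2) and (C3), with minimizer $\gamma_j$. Then $\mathrm{Span}(\gamma_1,\ldots,\gamma_s)\subseteq\mathcal S_{Y|X}$. If these moment vectors are continuous in $b$, the sample minimizers over a compact set containing $\gamma_1,\ldots,\gamma_s$ converge to the respective $\gamma_j$ almost surely.*

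### 3.2. Convexity in the parameter

Condition (C2) follows the notation of Bi and Qu, in which the loss depends on $b$ and $X$ only through $b'X$. Their working moment vector also involves $X$ directly. It stacks the blocks $\dot\mu'A^{-1/2}M_jA^{-1/2}(Y-\mu)$, where $\mu$ is the working mean, $A$ is the diagonal matrix of marginal variances, and the $M_j$ are basis matrices. When the variances are functions of the means, each block has the form $X\psi_j(b'X,Y)$. For this vector it is natural to read the convexity assumption as convexity in $b$. The next result covers that reading, and is not used in the proof of Theorem 1.

**Proposition 1.** *Suppose that $g_b$ equals $\psi(b'X,Y)$, or stacks blocks $X\psi_j(b'X,Y)$, where $\psi$ and the $\psi_j$ are continuously differentiable in their first argument. Suppose that $\mathrm E\sup_{|b|\le R}|\partial g_b/\partial b|^2<\infty$ for every $R$. Then Theorem 1 holds with (C2) replaced by convexity of $b\mapsto g_b'W_b^{-1}g_b$.*

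## 4. Counterexamples

### 4.1. Example 1: Boundedness and continuity cannot be dropped

In this example $W_b$ is constant and $L$ is strictly convex, so nothing depends on how the convexity assumption is read.

Take $p=1$ and $T=k=2$. Let $Y=(U,V)'$ be uniform on $[0,2\pi]^2$, and let $X=(\cos U,\sin U)$. Then $\mathcal S_{Y|X}=\mathbb R$, (C1) is trivial, and $\mathrm{Var}(X)=I/2$.

Choose real polynomials $\tau_t,\sigma_t$, for $t\ge0$, as follows. Both vanish for $t\le1$. For each integer $j\ge1$ and $t\in[j,j+1]$, they have degree less than $j$, and their $2j$ coefficients trace a continuous loop that starts and ends at the origin and fills $[-j,j]^{2j}$. Every pair of real polynomials then occurs in every sufficiently late interval $[j,j+1]$.

Identify $\mathbb R^2$ with $\mathbb C$. For $-1<a<1$, the map $\phi_a(z)=(z+a)/(1+az)$ is a bijection of the unit circle with inverse $\phi_{-a}$. Put $t=|bX|^2=b^2$ and $a=\{(1+t)/(2+t)\}^{1/2}$, and define

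$$
g_b=\sqrt{2+t}\;\phi_a\!\left[e^{\mathrm i\{U+\tau_t(V)\}}\,\phi_{-a}\big(e^{\mathrm i\sigma_t(V)}\big)\right].
$$

This is a continuous function of $(bX,Y)$.

Given $V$, the quantity in square brackets is uniform on the unit circle. By the mean value property, the averages of $\phi_a$ and $\phi_a^2$ over the circle are $a$ and $a^2$. Therefore

$$
\mathrm Eg_b=\sqrt{1+t},\qquad \mathrm E(g_b-\mathrm Eg_b)^2=0,\qquad \mathrm E|g_b-\mathrm Eg_b|^2=1 .
$$

It follows that $W_b=I/2$, $L(u,y)=4+2|u|^2$, and $Q(b)=2+2b^2$. All assumptions of Bi and Qu's Theorem 1 hold, with $\gamma=0$.

Now fix $n\ge3$. The observations $V_1,\ldots,V_n$ are almost surely distinct, so interpolation gives polynomials with $\tau(V_l)=-U_l$ and $\sigma(V_l)=2\pi l/n$ for $l=1,\ldots,n$. At any $t$ with $(\tau_t,\sigma_t)=(\tau,\sigma)$, the observed moment vectors are $\sqrt{2+t}\,e^{2\pi\mathrm il/n}$. Their mean is zero and their second moment matrix is nonsingular. Thus $\hat Q$ attains its global minimum, which is zero.

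On the other hand, $r\le1/3$ everywhere. Inequality (A.1) in the Appendix, with $c=1/2$, shows that almost surely, for every $R$, we have $\hat Q>n/2$ on $[-R,R]$ for all large $n$. Hence **every sequence of global minimizers satisfies $|\hat\gamma_n|\to\infty$ almost surely.**

Smoothness does not repair the statement. By uniform continuity, the $j$th loop can be replaced by a smooth loop, zero near its ends, that changes $g_b/|g_b|$ by at most $1/j$. Then $g$ is infinitely differentiable, $W_b$, $L$ and $Q$ are unchanged, and still $\inf\hat Q=0$. For large $n$, a global minimizer either fails to exist or lies outside any given bounded set.

To see that continuity is needed, return to the original loops and use $(\tau_{1/(t-1)},\sigma_{1/(t-1)})$ in place of $(\tau_t,\sigma_t)$ for $t>1$. Again $W_b$, $L$ and $Q$ are unchanged, and so is $\hat Q$ on $[-1,1]$. But $\hat Q$ now has zeros in $(1,2)$. Its minimizers over the compact set $[-2,2]$ therefore exist and eventually lie outside $[-1,1]$.

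### 4.2. Example 2: The weight cannot be held fixed in the convexity condition

In (C2), the loss includes the dependence of $W_b$ on $b$. Convexity with the weight held fixed does not imply part (a).

Take $p=T=k=1$. Let $X$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$, and let $Y$ be an independent Bernoulli$(1/2)$ variable. Then $\mathcal S_{Y|X}=\{0\}$, and (C1) holds because $\mathrm EX=0$. Let $g_b=g(bX,Y)$, where $g(u,y)=yu^3-2(1-y)$. For every fixed $w>0$ and $y\in\{0,1\}$, the function $g^2/w=\{yu^6+4(1-y)\}/w$ is convex in $u$. However, $W_b>0$ and $\mathrm Eg_b=b^3-1$, so the unique minimizer of $Q$ is $\gamma=1\notin\mathcal S_{Y|X}$.

## 5. Discussion

We have proved the population assertion of Bi and Qu's theorem, and the sample assertion for continuous moment functions and bounded estimators.

Their convexity assumption is strong in either reading. Together with (C3), it forces $Q(b)\to\infty$ as $|b|\to\infty$. If $g_b=g_0+Db$, as for an identity link with constant variances, and $\mathrm{Var}(Dv)$ is nonsingular for some $v$, then $Q(tv)$ has a finite limit as $t\to\infty$, and the assumptions cannot all hold. Moreira, Newey, and Sharifvaghefi (2026) study such limits at infinity in linear instrumental variable models.

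The proof of Theorem 1(b), however, uses convexity only to show that $\sup_{|b|\le R}|g_b|^2$ is integrable. Part (b) therefore holds for any continuous moment vector that satisfies (C3) and has this property for every $R$. In particular, it holds for affine moment vectors satisfying (C3).

## Appendix: Proofs

### A.1. Proof of Theorem 1

**(a)** Conditional independence and (C1) give $\mathrm E(X\mid B'X,Y)=CB'X$. By (2.1) and Jensen's inequality conditional on $(B'X,Y)$,

$$
k+Q(\gamma)=\mathrm EL(\gamma'X,Y)\ \ge\ \mathrm EL(\gamma'CB'X,Y)=k+Q(BC'\gamma).
$$

By (C3), $\gamma=BC'\gamma\in\mathcal S_{Y|X}$.

**(b)** *Step 1: on any closed cube, $G=\max_b|g_b|^2$ is integrable.* Let $F$ be the sum of the losses at the vertices of the cube. It is integrable by (2.1), and it bounds the loss throughout the cube by convexity. No eigenvalue of $W_b$ exceeds $\mathrm E|g_b|^2$, so $|g_b|^2\le F\,\mathrm E|g_b|^2$ on the cube. Since $G$ is finite by continuity, there is a constant $M$ with $\mathrm E\{F\,1(G>M)\}\le1/2$. Splitting according to whether $G\le M$ gives

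$$
\mathrm E|g_b|^2\le M+\tfrac12\mathrm E|g_b|^2 .
$$

Hence $\mathrm E|g_b|^2\le2M$ on the cube, and $G\le2MF$.

*Step 2: if $K$ is compact and $r<c$ on $K$, then*

$$
\limsup_{n\to\infty}\ \sup_{b\in K}\hat r(b)<c\quad\text{almost surely.} \tag{A.1}
$$

Fix $b\in K$. As an open ball $N$ centered at $b$ shrinks to $b$, the variable

$$
f=\sup_{v\in N}(1-\lambda_b'g_v)^2
$$

decreases to $(1-\lambda_b'g_b)^2$, whose mean is $r(b)<c$. By continuity $f$ is measurable, and by Step 1 and dominated convergence, $\mathrm Ef<c$ for some such ball. Cover $K$ by finitely many of these balls, with variables $f_1,\ldots,f_J$. Because $\hat r$ is a minimum over $\lambda$,

$$
\sup_{b\in K}\hat r(b)\le\max_{j\le J}\mathrm E_nf_j .
$$

By the strong law of large numbers, the right side converges almost surely to $\max_j\mathrm Ef_j<c$.

*Step 3: comparison with $\gamma$.* The matrix $\mathrm Eg_\gamma g_\gamma'$ is nonsingular, so the strong law gives $\hat r(\gamma)\to r(\gamma)$ almost surely. By (C3) and (2.2), inequality (A.1) applies with $c=r(\gamma)$ to each set $K_m=\{b:1/m\le|b-\gamma|\le m\}$, $m=1,2,\ldots$. Thus, with probability one, for every $m$ we have $\hat Q>\hat Q(\gamma)$ on $K_m$ for all large $n$. A sequence with $\hat Q(\hat\gamma_n)\le\hat Q(\gamma)$ therefore eventually avoids each $K_m$. If it is bounded, it converges to $\gamma$. $\square$

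### A.2. Proof of Proposition 1

The proof of (b) used only convexity of the loss in $b$, so it remains to prove (a). By (2.1), $Q$ is convex. A finite convex function on $\mathbb R^p$ with a unique minimizer tends to infinity with $|b|$, so $Q$ attains its minimum over $\mathcal S_{Y|X}$ at some point $\eta$. We show that $\eta=\gamma$.

First, $\lambda_\eta'g_b$ is a function of $(b'X,B'X,Y)$. This is immediate if $g_b=\psi(b'X,Y)$. In the stacked case, multiply each $p$-dimensional block of $\lambda_\eta$ by $BC'$. Since $\eta'X$ is a function of $B'X$ and $\mathrm E(X\mid B'X,Y)=CB'X$, this replaces $1-\lambda_\eta'g_\eta$ by its conditional expectation given $(B'X,Y)$. The mean square cannot increase, and $\lambda_\eta$ is the unique minimizer, so the blocks are unchanged. Each block thus lies in $\mathcal S_{Y|X}$, which proves the claim.

The assumed bound on the derivative allows $\mathrm Eg_b$ and $\mathrm Eg_bg_b'$ to be differentiated under the expectation, so $r$ is differentiable. We have $r(b)\le\mathrm E(1-\lambda_\eta'g_b)^2$ with equality at $b=\eta$, so the two sides have the same gradient there. By the claim and the chain rule, this gradient is $\mathrm E(X\xi)$ for a $T$-vector $\xi$ that is a function of $(B'X,Y)$. Conditioning gives

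$$
\nabla r(\eta)=\mathrm E(X\xi)=\mathrm E(CB'X\xi)=CB'\nabla r(\eta).
$$

Since $\eta$ maximizes $r$ over $\mathcal S_{Y|X}$, we have $B'\nabla r(\eta)=0$, and hence $\nabla r(\eta)=0$. By (2.2), $\eta$ is a stationary point of the convex function $Q$. Therefore $\eta=\gamma$. $\square$
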